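# THE STORAGE REQUIRED BY ITERATION METHODS FOR NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider polynomial programs of a given degree $q\ge2$ with $n$ variables and $m$ inequality constraints. We ask how much storage a stationary iteration method needs if, for almost every program, its linearly attracting fixed points are to represent all the minima and nothing else. Let the method store $d$ real numbers, use any finite amount of arithmetic but at most $b$ sign tests and square roots per step, and have at most $\mu$ such fixed points per minimum. The tested quantities and radicands must be nonzero at these points.

For local minima, the condition $d+b+\log_2\mu\ge n+m$ is necessary. For $d\ge2$ it is also sufficient, even with convergence from almost every initial point whenever a minimum exists. For global minima and even $q\ge4$, the corresponding threshold lies between $\max\{1/14,\,1-16/n\}N-1$ and $N$, where $N$ is the number of coefficients of the program.

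## 1. Introduction

Let $f,h_1,\dots,h_m$ be real polynomials of degree at most $q\ge2$ on $R^n$, where $n\ge1$ and $m\ge0$. We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h_i(x)\le0\quad(i=1,\dots,m).\tag{1}$$

Its data form a vector $a\in R^N$ of coefficients, with $N=(m+1)\binom{n+q}{n}$.

Mine, Ohno and Noda [8] turn the constraints into equations $h_i(x)+s_i^2=0$. Writing $p$ and $A$ for the gradient and Hessian of the resulting Lagrangian in $z=(x,s,\lambda)$, they iterate

$$z^{(k+1)}=z^{(k)}-\alpha\|A(z^{(k)})\|^{-2}A(z^{(k)})\,p(z^{(k)}),\qquad 0<\alpha<2.\tag{2}$$

This is a single rational formula, and it converges linearly near a regular local minimum. The authors put global minima aside as difficult, and they point to storage as the drawback of the method, which keeps $n+2m$ numbers.

Method (2) also cannot recognize a minimum. Wherever $p=0$ and $A$ is nonsingular, its Jacobian is $I-\alpha A^2/\|A\|^2$. It is therefore attracted to maxima and saddle points as well.

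Two questions arise. How much storage does a method need in order to be attracted to local minima only? How much more does it need for global minima? We answer the first exactly, apart from the case of a single stored number. For even $q\ge4$ we answer the second up to a constant factor, which tends to $1$ as $n$ grows. The lower bounds use no complexity hypothesis and allow unlimited arithmetic.

## 2. The Main Theorem

An *iteration method with $d$ variables and $b$ tests* consists of an update and an output,

$$z^{(k+1)}=T(a,z^{(k)})\in R^d,\qquad x^{(k)}=\pi(a,z^{(k)})\in R^n.$$

Both are computed by one finite branching program, which uses real constants, the four arithmetic operations, square roots and sign tests. Along each path of the program, the square roots and sign tests together number at most $b$. The method is *rational* if $b=0$. The vector $z$ may contain multipliers, slack variables, earlier iterates or anything else.

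A point $z$ is a *sink* for the data $a$ if the following hold:

- in the computation at $(a,z)$, all divisors and tested quantities are nonzero and all radicands are positive;
- $T(a,z)=z$, and the Jacobian $T_z(a,z)$ has spectral radius less than $1$.

The second condition expresses local linear convergence of the kind proved in [8].

The method *finds the local minima with multiplicity $\mu$* if, for almost every $a$, the map $\pi(a,\cdot)$ sends the set of sinks onto the set of local minimum points of (1) and is at most $\mu$-to-one on it. Finding the global minima is defined in the same way. The method is *generally convergent* if, for almost every $a$ that has a sink, the sequence from almost every $z^{(0)}$ is defined and converges to a sink.

We say *generic* for "outside the zero set of a nonzero polynomial". A semialgebraic statement that holds almost everywhere holds generically. The following fact is standard (see [15]).

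**Lemma 1.** *For generic $a$, every local minimum point of (1) satisfies, for a unique $\lambda$,*

$$\nabla f+\sum_i\lambda_i\nabla h_i=0,\qquad \lambda_ih_i=0\quad(i=1,\dots,m).\tag{3}$$

*At every real solution of (3), with $I=\{i:h_i(x)=0\}$, the gradients $\nabla h_i$ $(i\in I)$ are independent, $\lambda_i\ne0$ for $i\in I$, and the reduced Hessian is nonsingular. Such a solution gives a local minimum if and only if $h_i<0$ for $i\notin I$, $\lambda_i>0$ for $i\in I$, and the reduced Hessian is positive definite.*

Here the reduced Hessian is the Hessian of $f+\sum\lambda_ih_i$ on the subspace orthogonal to the active gradients. The lemma follows from Sard's theorem, by varying first the constant terms of the $h_i$ and then the linear terms of $f$.

**Theorem.**

**(a)** *Every method that finds the local minima with multiplicity $\mu$ satisfies*

$$d+b+\log_2\mu\ \ge\ n+m.$$

*Conversely, for all integers $d\ge2$, $b\ge0$, $\mu\ge1$ satisfying this inequality, there is such a method which is generally convergent.*

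**(b)** *Let $q\ge4$ be even, and put $c_n=\max\{1/14,\,1-16/n\}$. Every method that finds the global minima with multiplicity $\mu$ satisfies*

$$d+b+\log_2\mu\ \ge\ c_nN-1.$$

*Conversely, if $d\ge2$ and $d+b+\log_2\mu\ge N$, there is such a method which is generally convergent.*

**(c)** *Let $q\ge6$ be even. No rational method, whatever $d$ may be, finds the global minima in such a way that, for one fixed rational map $\zeta$ and almost every $a$, each global minimum point $\bar x$ is the output of the sink $\zeta(a,\bar x)$.*

Part (c) covers rational multistep and momentum methods of any depth, whose fixed points are built from copies of $\bar x$ and zeros. The multiplicity can be removed from (b) as follows.

**Corollary.** *Let $q\ge4$ be even. Suppose a rational method finds the global minima, with any multiplicity, and the components of $T$ are quotients of polynomials of degree at most $\Delta$ in $z$. Then*

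$$d\log_2(2\Delta+2)\ge c_nN-1.$$

Indeed, the sinks are nonsingular solutions of $d$ equations of degree at most $\Delta+1$. Bézout's theorem therefore allows us to take $\mu=(\Delta+1)^d$.

## 3. Preliminaries

We use quantifier elimination and four classical facts.

**(F1)** (Schur–Cohn, see [6].) There are $d$ polynomials in the entries of a real $d\times d$ matrix which are all positive exactly when its spectral radius is less than $1$.

**(F2)** (Hermite, see [3, Chapter 4].) Let $\varphi,g\in R[u]$. The signature of the form $v\mapsto\operatorname{Tr}(gv^2)$ on $R[u]/(\varphi)$ is the sum of $\operatorname{sgn}g$ over the distinct real roots of $\varphi$.

**(F3)** (Bröcker–Scheiderer, see [4, Theorem 6.5.1].) On a real algebraic set of dimension at most $N$, where $N\ge1$, any finite system of strict polynomial inequalities is equivalent to a system of $N$ of them.

**(F4)** Call a finite product of finite extension fields of $R(t)$ a *separable algebra*. A square polynomial system over $R(t)$ whose Jacobian is nonsingular at every solution over the algebraic closure has such a coordinate ring. Adding equations, inverting elements or adjoining the square root of a unit gives a separable algebra again. Every separable algebra has the form $R(t)[u]/(\varphi)$ with $\varphi$ monic and squarefree. For generic $t$, the real solutions of the system correspond to the real roots of $\varphi$.

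**Lemma 2.** *If a semialgebraic function $v(a)$ is defined for generic $a$, there is a rational function $L$ with $L(a)\ge\max\{2,|v(a)|\}$ for generic $a$.*

**Proof.** The graph of $v$ lies in a hypersurface $\sum_{i\le s}p_i(a)v^i=0$ with $p_s\ne0$. By Cauchy's bound on roots, $L=2+\sum_{i<s}(1+p_i^2/p_s^2)$ will do. ∎

A *family* is a polynomial map $t\mapsto(a(t),\xi(t))\in R^N\times R^n$ such that the image of $a(\cdot)$ has interior points. A property of generic $a$ then holds at $a(t)$ for generic $t$. Given a method, let $\nu(t)$ be the number of sinks for the data $a(t)$ whose output is $\xi(t)$.

**Lemma 3.** *There are nonzero polynomials $P_1,\dots,P_M$, possibly none, such that for generic $t$*

$$2^{d+b}\nu(t)=\sum_{l=1}^M\operatorname{sgn}P_l(t).$$

**Proof.** Each sink follows exactly one path of the program, so it suffices to count the sinks on a fixed path.

Take as unknowns $z$, all intermediate values, and the reciprocals of all divisors and square roots. By the chain rule, the entries of $T_z$ are polynomials in these unknowns. Add one more unknown for the reciprocal of $\det(I-T_z)$.

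The equations defining these quantities, together with $T=z$, form a square system over $R(t)$. Its Jacobian is nonsingular at every solution. Indeed, the defining equations give a triangular block with nonzero diagonal, and the Schur complement of this block is $T_z-I$.

The sinks to be counted are the real solutions with $\pi=\xi(t)$ that satisfy $d+b$ inequalities $g_j>0$. Of these, $d$ come from (F1). The others prescribe the outcomes of the tests and the signs of the square roots, and are padded with $1>0$ if necessary.

Impose $\pi=\xi(t)$ and invert the $g_j$. By (F4) we obtain an algebra $R(t)[u]/(\varphi)$. For generic $t$, the required count multiplied by $2^{d+b}$ is

$$\sum_{\varphi(u)=0,\ u\in R}\ \prod_j(1+\operatorname{sgn}g_j(u))=\sum_{J\subset\{1,\dots,d+b\}}\ \sum_{\varphi(u)=0,\ u\in R}\operatorname{sgn}\prod_{j\in J}g_j(u).$$

By (F2), each inner sum on the right is the signature of a quadratic form defined over $R(t)$. Diagonalize these forms over $R(t)$, and clear denominators by multiplying by squares. The nonzero diagonal entries are the $P_l$. ∎

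Choose positive *weights* $w_1,w_2,\dots$, one for each coordinate of $t$, linearly independent over the rationals. For $\sigma\in\{1,-1\}^r$ and $\tau>0$, put

$$t(\sigma,\tau)=(\sigma_1\tau^{w_1},\dots,\sigma_r\tau^{w_r},\tau^{w_{r+1}},\dots).$$

A nonzero polynomial $P$ has a unique monomial of least weight. Hence, for small $\tau$,

$$\operatorname{sgn}P(t(\sigma,\tau))=\pm\prod_{i\in J}\sigma_i,\tag{4}$$

where the sign and the set $J$ do not depend on $\sigma$ or $\tau$. In particular, $t(\sigma,\tau)$ is generic for small $\tau$.

**Lemma 4.** *Suppose that, for all small $\tau$, the point $\xi(t(\sigma,\tau))$ is a local (respectively global) minimum point for the data $a(t(\sigma,\tau))$ exactly when $\sigma=(1,\dots,1)$. Then a method that finds the local (respectively global) minima with multiplicity $\mu$ satisfies $d+b+\log_2\mu\ge r$.*

**Proof.** The data for which the method fails form a semialgebraic null set. For small $\tau$, therefore, $\nu(t(\sigma,\tau))$ is a number $\nu_0$ with $1\le\nu_0\le\mu$ when $\sigma=(1,\dots,1)$, and is zero otherwise.

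Sum the identity of Lemma 3 over $\sigma$. By (4), each $P_l$ contributes $0$ or $\pm2^r$. Thus $2^{d+b}\nu_0$ is a positive multiple of $2^r$. ∎

The last lemma shows that each variable can check one inequality, and that this is compatible with general convergence. Put $K=R(a)$.

**Lemma 5.** *Let $d\ge2$ and $b\ge0$. Let $\varphi\in K[u]$ be monic and squarefree, and let $g_1,\dots,g_{d+b}\in K[u]$ be prime to $\varphi$. Call a real root of $\varphi$ good if all the $g_j$ are positive there. There is an update $T$ with $b$ tests, in the variables $(u,y)=(u,y_2,\dots,y_d)$, with the following properties for generic $a$. Its sinks are exactly the points $(u,0)$ with $u$ good. If a good root exists, almost every orbit converges to a sink.*

**Proof.** *Step 1: construction.* We may assume that $\deg\varphi$ is positive and even. If necessary, add a constant root and use the Chinese remainder theorem to give the $g_j$ the value $-1$ there.

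Put $u=\tan\theta$, with $\theta$ taken modulo the period of $\tan$. Divide $\varphi$ by $(1+u^2)^{\deg\varphi/2}$, and each $g_j$ by a large power of $1+u^2$. They become smooth functions on the circle, and $\varphi$ has only simple roots, none at $u=\infty$. Primes denote derivatives in $\theta$; these are again rational in $(a,u)$. Replace $g_j$ by

$$g_j\varphi'^2-\varphi\,(g_j'\varphi'+2g_j\varphi'').$$

This preserves its sign at each root and makes $g_j'=0$ there.

By Lemma 2 there is a rational $L(a)\ge2$ such that, for generic $a$, the functions $\varphi,g_j$ and their first three derivatives are bounded by $L$, and

$$\varphi^2+\varphi'^2\ge1/L,\qquad \varphi^2+g_j^2\ge1/L.$$

In this proof a *constant*, including one implied by $O(\cdot)$, is a number between $L^{-C}$ and $L^C$, with $C$ depending only on $d$. Let $\varepsilon=L^{-C_0}$, where the integer $C_0$ is large enough for the finitely many estimates below. Put

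$$\rho=\|y\|^2,\qquad G=\varphi\,(\varphi-\varepsilon g_1\varphi'),\qquad H_j=\varphi^2-\varphi^4/\varepsilon-\varepsilon^3g_j\quad(2\le j\le d).$$

Let $F=G+\rho/(1+\rho)$ if the $b$ tests $g_j(\theta)>0$ $(j>d)$ all succeed, and let $F=1$ otherwise. Define $T$ by

$$\theta^+=\theta+\arctan(\varepsilon^2F),\qquad y_j^+=(1+\varepsilon^2H_j(\theta))\,y_j.\tag{5}$$

Since $u^+=(u+\varepsilon^2F)/(1-\varepsilon^2uF)$, only arithmetic and the $b$ tests are used.

*Step 2: estimates.* Everywhere we have

$$F=O(1),\qquad G\ge-O(\varepsilon^2),\qquad -O(1/\varepsilon)\le H_j\le O(\varepsilon).$$

Hence $\theta$ moves by $O(\varepsilon^2)$ in a step, and $1+\varepsilon^2H_j>0$. Moreover,

$$\rho\ge\tfrac12\quad\text{implies}\quad\theta^+-\theta\ge\varepsilon^2/5.\tag{6}$$

There is a constant $\delta\le1/10$ with the following properties. The arcs of radius $2\delta$ about the roots are disjoint. On them, $|\varphi'|$ and all $|g_j|$ exceed a constant. At distance at least $\delta$ from the roots, $|\varphi|$ exceeds a constant.

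Near a root $\theta_*$, write $w=\theta-\theta_*$, $\beta=\varphi'(\theta_*)^2$ and $\gamma_j=g_j(\theta_*)$. The function $G$ vanishes at $w=0$ and at one further point $w=c=\varepsilon\gamma_1(1+O(\varepsilon))$. It is negative between these points, and positive outside all such intervals. For $w=O(\varepsilon)$,

$$\begin{aligned}G'&=\beta(2w-\varepsilon\gamma_1)+O(\varepsilon^2),\\ H_j&=\beta w^2(1+O(\varepsilon))-\varepsilon^3\gamma_j,\\ H_j'&=2\beta w(1+O(\varepsilon)).\end{aligned}\tag{7}$$

In particular, $H_j>0$ at $w=c$. At a good root the Jacobian of (5) is diagonal, with entries $1-\varepsilon^3\beta\gamma_1$ and $1-\varepsilon^5\gamma_j$. So good roots give sinks.

If the tests succeed at $\theta_*$, call the closed interval between $0$ and $c$ a *gap*. Outside the gaps $F>0$. Near a gap, $\theta^+$ is strictly increasing in $\theta$ and in $\rho$, and $F\ge0$ at both endpoints. Consequently no orbit crosses an endpoint from right to left.

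Both branches of (5) are analytic on the cylinder, with nonzero Jacobian determinant on $y=0$. Preimages of null sets are therefore null. We may thus assume that all $y_j\ne0$, and discard orbits that meet any specified null set. In particular, we discard those that meet $u=\infty$ or an isolated zero, in $\theta$, of a tested function.

Lift $\theta$ to the real line, and denote an orbit by $(\theta_k,y_k)$. There are three possibilities:

1. $\theta_k$ eventually increases to a finite limit while staying outside the gaps;
2. $\theta_k$ eventually stays in one gap;
3. $\theta_k\to+\infty$.

*Step 3: the first possibility.* Here $F\to0$. So $y_k\to0$, and the limit of $\theta_k$ is the left endpoint of a gap. Since the $y_j$ are nonzero and tend to zero, all $H_j\le0$ at this endpoint. By (7), it is the root itself and $\gamma_2,\dots,\gamma_d>0$. It is a left endpoint, so $\gamma_1>0$ too. The orbit converges to a good root.

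*Step 4: the second possibility.* Let $\Lambda$ be the gap. On $\Lambda$ we have $H_j\ge-O(\varepsilon^3)$. If $\rho\ge1$ at some time, then $\rho\ge1/2$ for the next $\varepsilon^{-2}$ steps, and (6) drives the orbit out of $\Lambda$. So the orbit eventually lies in the compact set $Z$ of points whose orbits stay in $\Lambda\times\{\rho\le1\}$.

If $\gamma_j<0$ for some $2\le j\le d$, then $H_j>0$ on $\Lambda$. Hence $y_j$ is unbounded, which is impossible.

Suppose next that $\gamma_1<0$. Put $\eta=\varepsilon|\gamma_1|$, and consider the measure $|y_2|^{2/\eta}\,d\theta\,dy$. On the convex set $\Lambda\times\{\rho\le1\}$, the Jacobian matrix of $T$ is $I+O(\varepsilon^2)$, so $T$ is injective there. By (7), the logarithm of its Jacobian with respect to this measure is

$$\varepsilon^2\Big(G'+\frac2\eta H_2\Big)+O(\varepsilon^4)=\varepsilon^2\beta\Big(2w+\eta+\frac{2w^2}\eta\Big)+O(\varepsilon^4)\ge\frac{\varepsilon^2\beta\eta}2-O(\varepsilon^4)>0.$$

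Since $Z$ has finite measure and $T(Z)\subset Z$, the set $Z$ is null.

It remains to treat a good root. Then $\Lambda=[0,c]$, and every $H_j$ is strictly increasing on $\Lambda$. Suppose that $(w,y)$ and $(w,\kappa y)$ both lie in $Z$, where $\kappa>1$, and mark the second orbit with tildes. By induction, $\tilde w_k\ge w_k$, and each ratio $\tilde y_{k,j}/y_{k,j}$ is nondecreasing and at least $\kappa$.

Assume that $y_k\not\to0$. Then $\rho_k$ exceeds a fixed positive number infinitely often. At each such time, $\tilde w_{k+1}-w_{k+1}$ exceeds a fixed positive number, and at the next step all the ratios grow by a fixed factor greater than $1$. The ratios thus tend to infinity. As $\|\tilde y_k\|\le1$, we get $y_k\to0$, a contradiction.

So each ray $\{(w,\kappa y):\kappa>0\}$ contains at most one point of $Z$ with $y_k\not\to0$. By Fubini's theorem these points form a null set.

Now let $y_k\to0$. Since $H_j>0$ at $c$, the sequence $w_k$ cannot tend to $c$. It therefore visits some interval $[0,c']$ with $0<c'<c$ infinitely often. Let $0<c''<c'$. For large $k$, $F$ is negative and bounded away from zero on $[c'',c']$. By monotonicity, $w_k$ can then leave neither $[0,c']$ nor $[0,c'']$, and it must enter the latter. Hence $w_k\to0$.

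Steps 3 and 4 show that almost every orbit with bounded $\theta_k$ converges to a good root. A sink attracts an open set of such orbits, so there are no other sinks.

*Step 5: the third possibility.* We show that it cannot occur if there is a good root $\theta_*$. Let $k_1<k_2<\cdots$ be the times at which $\theta_k$ first reaches or passes the successive lifts of $\theta_*-\delta$.

Between $k_i$ and $k_{i+1}$, $\theta_k$ stays in an interval of length less than $4$. By (6), a run of consecutive steps with $\rho\ge1$ in this period has length $O(\varepsilon^{-2})$. Each step multiplies $\rho$ by at most $1+O(\varepsilon^3)$. Hence $\rho_k\le2\max\{1,\rho_{k_i}\}$ throughout the period.

The period ends with at least $\mathrm{const}\cdot\varepsilon^{-2}$ steps in $-2\delta\le w<-\delta$, where $H_j\le-\mathrm{const}/\varepsilon$. Therefore

$$\rho_{k_{i+1}}\le2e^{-\mathrm{const}/\varepsilon}\max\{1,\rho_{k_i}\}\le\varepsilon^5\max\{1,\rho_{k_i}\}.$$

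So $\rho_{k_i}\le\varepsilon^5$ for some $i$.

On $-\delta\le w\le0$ we have $H_j\le\varphi^2\le F$. A step there raises $\log\rho$ by at most $4(\theta^+-\theta)$. Thus $\rho\le\varepsilon^4$ up to and including the first time at which $w\ge0$. At that time $w\le\varepsilon^2$, by monotonicity.

The box $\{0\le w\le\varepsilon^2,\ \rho\le\varepsilon^4\}$ is invariant. Indeed, (7) gives $H_j<0$ on it, and at $w=\varepsilon^2$ it gives $F\le-\beta\gamma_1\varepsilon^3+O(\varepsilon^4)<0$. This contradicts $\theta_k\to\infty$. ∎

## 4. Proof of the Main Theorem

**Sufficiency in (a) and (b).** A *description of length $s$* will mean a separable $K$-algebra $B$, units $g_1,\dots,g_s\in B$, and a vector $X\in B^n$, with the following property. For generic $a$, the vector $X$ maps the real points with all $g_j>0$ bijectively onto the minimum points in question. Descriptions can be padded with $g_j=1$, and descriptions of disjoint sets can be combined by taking the product of the algebras.

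For local minima, fix $I\subset\{1,\dots,m\}$ with $|I|\le n$. Let $B_I$ be the coordinate ring over $K$ of the system

$$\nabla f+\sum_{i\in I}\lambda_i\nabla h_i=0,\qquad h_i=0\quad(i\in I),$$

with the Jacobian determinant, the $\lambda_i$ $(i\in I)$ and the $h_i$ $(i\notin I)$ inverted. It is separable by (F4).

Over each of its field factors, the reduced Hessian is a nonsingular form of dimension $n-|I|$. Diagonalize it. By Lemma 1, the local minima with active set $I$ are characterized by the positivity of these diagonal entries, of the $\lambda_i$ $(i\in I)$ and of the $-h_i$ $(i\notin I)$. This makes at most $n+m$ inequalities. The product over $I$ gives a description of length $n+m$.

For global minima, consider one field factor $K[u]/(\varphi)$ of this product. By quantifier elimination, whether a real root belongs to the preceding description and gives a global minimum depends only on the signs of finitely many polynomials in $(a,u)$. Each of these is zero or a unit in the field. For generic $a$, the relevant roots therefore split into disjoint sets, one for each admissible sign pattern, each given by strict inequalities.

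Clear denominators in $\varphi$ and apply (F3) to the hypersurface $\varphi(a,u)=0$. Each of these sets is then given by $N$ strict inequalities. If one of the new polynomials is zero in the field, the set is generically empty and we omit it. Taking one copy of the field for each remaining set gives a description of length $N$.

Now take a description of length $s\le d+b+\log_2\mu$. If $s>d+b$, remove $s-d-b$ of the inequalities by adjoining a square root of each corresponding $g_j$. This is the squared slack device of [8]. Each minimum is now represented by exactly $2^{s-d-b}\le\mu$ real points, subject to $d+b$ inequalities.

Write the resulting algebra as $K[u]/(\varphi)$, apply Lemma 5, and use $X(u)$ as the output. This gives the required method.

**Necessity in (a).** Use the family

$$f(x)=f_0+\tfrac12(x-\xi)^{\mathsf T}U\operatorname{diag}(t_1,\dots,t_n)\,U^{\mathsf T}(x-\xi)+(\text{terms of degree}\ge3\text{ in }x-\xi),$$

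$$h_i(x)=-t_{n+i}+(\text{terms of degree}\ge1\text{ in }x-\xi).$$

Here $U$ is unit lower triangular. The remaining coordinates of $t$ are $f_0$, $\xi$, the entries of $U$ below the diagonal, and the coefficients of the unspecified terms.

The image contains every problem whose objective has a critical point with positive definite Hessian, so it has interior points. When $t_1,\dots,t_{n+m}$ are nonzero, $\xi$ is a local minimum point exactly when they are all positive. Lemma 4 applies with $r=n+m$.

**Necessity in (b).** Write $q=2\ell$. We first construct a problem whose global minimum has many potential competitors.

Cover $[1,2]$ by $m$ open intervals $(\alpha_i,\alpha_i')\subset(0,3)$, if $m\ge1$. Choose them so that the $i$-th contains a set $S_i\subset(1,2)$ of $\ell-1$ points lying outside the closures of the others. Let $S_0=\{0,-1,\dots,2-\ell\}$. Put

$$\omega_0(s)=(s-1)(s-2),\qquad\omega_i(s)=(s-\alpha_i)(\alpha_i'-s)\quad(i\ge1).$$

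If $m=0$, take $\omega_0(s)=s^2+1$ instead. For $0\le i\le m$ define

$$Q_i(x)=\omega_i(x_1)\prod_{s\in S_i}(x_1-s)^2+\sum_{j=2}^n\prod_{s=0}^{\ell-1}(x_j-s)^2,\qquad\Gamma_i=S_i\times\{0,\dots,\ell-1\}^{n-1}.$$

For every $x_1$, some $\omega_i(x_1)$ is positive. Hence the inequalities $Q_0\le0,\dots,Q_m\le0$ hold simultaneously only on $\bigcup_i\Gamma_i$. At a point of $\Gamma_i$, the polynomial $Q_i$ has a nondegenerate local minimum with value $0$, and all the other $Q_j$ are negative. Also $0\in\Gamma_0$, and the leading form of $Q_0$ is positive definite.

Let $E$ be the space of tuples $e=(e_0,\dots,e_m)$ of polynomials of degree at most $q$ with $e_0(0)=0$ and $\nabla e_0(0)=0$. Use the family

$$f(x)=f_0+(Q_0+e_0)(x-\xi),\qquad h_i(x)=(Q_i+e_i)(x-\xi).$$

Its image contains every problem whose objective has a critical point.

For small $e$, all points with $Q_i+e_i\le0$ for every $i$ lie near $\bigcup_i\Gamma_i$. Near the origin, the only such point is the origin itself. Near a point $p\in\Gamma_i$ with $p\ne0$, the minimum of $Q_i+e_i$ is

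$$\psi_p(e)+O(\|e\|^2),\qquad\text{where }\psi_p(e)=e_i(p).\tag{8}$$

If all the numbers (8) are positive, then $\xi$ is the global minimum point. If one is negative, there is a feasible point with a smaller objective value.

Let $V$ be the image of the linear map $e\mapsto(\psi_p(e))_p$, and let $r=\dim V$. We may assume $r\ge1$. The vectors of $V$ with nonnegative coordinates form a pointed polyhedral cone $C$. The image of $(\|x\|^2,1,\dots,1)$ has all coordinates positive, so $C$ has dimension $r$.

Choose a chain of faces $\{0\}=C_0\subset C_1\subset\dots\subset C_r=C$ with $\dim C_j=j$. Choose $e^{(j)}\in E$ whose image is in the relative interior of $C_j$. Then all $\psi_p(e^{(j)})\ge0$, and all $\psi_p(e^{(r)})>0$. Let $j(p)$ be the least $j$ with $\psi_p(e^{(j)})>0$. Every $j\in\{1,\dots,r\}$ occurs as some $j(p)$, because some coordinate vanishes on $C_{j-1}$ but not on $C_j$.

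Complete $e^{(1)},\dots,e^{(r)}$ to a basis of $E$ by elements annihilated by all $\psi_p$. Let $t$ consist of the coordinates of $e$ in this basis, followed by $f_0$ and $\xi$. Take all weights in $(1,2)$, with $w_1<\dots<w_r$.

At $t(\sigma,\tau)$, the error in (8) is $O(\tau^2)$, so (8) has the sign $\sigma_{j(p)}$ for small $\tau$. Thus $\xi$ is a global minimum point exactly when $\sigma=(1,\dots,1)$. Lemma 4 gives $d+b+\log_2\mu\ge r$.

It remains to estimate $r$. Let $\mathcal R$ be the number of monomials of degree at most $q$ in which $x_1$ has exponent at most $\ell-2$ and every other variable has exponent at most $\ell-1$. These monomials are linearly independent on each grid $\Gamma_i$.

The condition $\nabla e_0(0)=0$ costs no dimension. It can be met by subtracting multiples of $\prod_{s\in S_0}(x_1-s)$ and of $\prod_{s=0}^{\ell-1}(x_j-s)$ for $j\ge2$, all of which vanish on $\Gamma_0$. Hence

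$$r\ge(m+1)\mathcal R-1.\tag{9}$$

Put $N_0=\binom{n+q}{n}$. Among the $N_0$ monomials of degree at most $q$, the fractions in which a given variable has exponent at least $\ell$, and at least $\ell-1$, are respectively

$$\prod_{j=1}^n\frac{\ell+j}{2\ell+j}\le\frac{12}{(n+3)(n+4)},\qquad\prod_{j=1}^n\frac{\ell+1+j}{2\ell+j}\le\frac4{n+4}.$$

The bounds hold because both products decrease in $\ell$, and $\ell\ge2$. Adding the excluded fractions gives

$$\frac{\mathcal R}{N_0}\ge1-\frac{16n}{(n+3)(n+4)}\ge1-\frac{16}n.$$

Also $12n/((n+3)(n+4))\le6/7$ for every positive integer $n$. So at least $N_0/7$ monomials have all exponents at most $\ell-1$. Lowering the exponent of $x_1$ from $\ell-1$ to $\ell-2$ is injective, so at least half of these are counted by $\mathcal R$. Therefore $\mathcal R\ge c_nN_0$, and (9) proves the claim.

**Proof of (c).** Write $q=2\ell$ with $\ell\ge3$, and put

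$$W(s)=((s-1)^2-t_1)^2-t_2,\qquad Q(x)=x_1^2(1+x_1^2)^{\ell-3}W(x_1)+\sum_{j=2}^n(x_j^2+x_j^q).$$

Use the family $f(x)=f_0+(Q+e_0)(x-\xi)$, $h_i=-1+e_i$, with $e\in E$. Take $r=2$, $1<w_1<2$ and $4<w_2<5$, and let all other weights exceed $6$.

If $\sigma_1=-1$ or $\sigma_2=-1$, then $W\ge\tau^5$ for small $\tau$. It follows that $Q$ is at least a fixed positive multiple of $\tau^5(\|x\|^2+\|x\|^q)$. Since $|e_0|=O(\tau^6)(\|x\|^2+\|x\|^q)$, the feasible point $\xi$ is a global minimum point.

If $\sigma=(1,1)$, then $Q\le-\tau^5$ at $(1+\sqrt{t_1},0,\dots,0)$. The corresponding point is feasible, so $\xi$ is not a global minimum point. Thus $\xi$ is a global minimum point for exactly three of the four sign vectors.

Suppose that a method as in (c) exists, and put $z(t)=\zeta(a(t),\xi(t))$. For the three sign vectors and small $\tau$, this point is defined and is a sink with output $\xi(t)$. So the divisors of the computation are not identically zero in $t$. By (4), the equations $T(a(t),z(t))=z(t)$ and $\pi(a(t),z(t))=\xi(t)$ hold identically.

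For generic $t$, therefore, $\xi(t)$ is a global minimum point if and only if $z(t)$ is a sink. By (F1), this means that $d$ rational functions of $t$ are positive. By (4), the sign vectors satisfying these conditions form a coset of a subgroup of $\{1,-1\}^2$, or the empty set. Such a set cannot have three elements. This contradiction finishes the proof. ∎

## 5. Examples

**A simple method attaining the bound in (a).** If general convergence is not required, the value $d=n+m$ with $b=0$ and $\mu=1$ is attained by a variant of the Arrow–Hurwicz method [2]:

$$x^+=x-\alpha\Big(\nabla f+\sum_i(\lambda_i+\kappa\lambda_i^2h_i)\nabla h_i\Big),\qquad\lambda_i^+=(1+\alpha\eta h_i)\lambda_i,\tag{10}$$

where $\alpha,\eta,\kappa>0$. Its fixed points are the solutions of (3), which are finite in number for generic $a$.

At such a point, let $J$ be the Jacobian of the active constraints and $D$ the diagonal matrix of their multipliers. Let $M$ be the Hessian of the Lagrangian plus $\kappa J^{\mathsf T}D^2J$. The Jacobian of (10) is $I+\alpha Y$. The eigenvalues of $Y$ are the numbers $\eta h_i$ for inactive $i$, together with those of

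$$\begin{pmatrix}-M&-J^{\mathsf T}\\ \eta DJ&0\end{pmatrix}.$$

For large $\kappa$, the matrix $M$ is positive definite if the reduced Hessian is, and otherwise it has a negative eigenvalue. As $\eta\to0$, $n$ eigenvalues of the block matrix tend to those of $-M$. If $M$ is positive definite, the others, divided by $-\eta$, tend to those of $DJM^{-1}J^{\mathsf T}$. These are real and have the signs of the multipliers.

Choose $\kappa$ large, then $\eta$ small, then $\alpha$ small. By Lemma 1, the sinks are then exactly the local minima with their multipliers. By Lemma 2, the three parameters can be taken rational in $a$.

**Some numbers.** The table concerns rational methods with $\mu=1$. The first row has the format of the Rosen–Suzuki problem used in [8]. The global lower bounds come from (9).

| $(n,m,q)$ | Variables in (2) | Least $d$, local minima | Least $d$, global minima |
|---|---|---|---|
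| $(4,3,2)$ | 10 | 7 | not covered by the lower bound in (b) |
| $(20,0,4)$ | 20 | 20 | between 5035 and 10626 |
| $(20,10,4)$ | 40 | 30 | between 55395 and 116886 |

For unconstrained quartics, (10) finds the local minima with $d=n$ and $\Delta=3$. By the Corollary, a rational method for the global minima with $\Delta$ polynomial in $n$ needs at least of order $n^4/\log n$ variables.

## 6. Remark

The notion of a generally convergent rational iteration is due to Smale [13]. McMullen [7] proved that no such iteration in one complex variable finds the roots of polynomials of degree four or more. Shub and Smale [12] proved existence once complex conjugation is allowed. These results concern equations, whereas the obstruction here comes from the inequalities that distinguish a minimum. For one fixed finite set, Sontag [14] constructs a polynomial vector field that attracts almost every point to it. In Lemma 5, the wanted and unwanted roots may be algebraically conjugate, and one formula must serve for almost all data.

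The closest earlier lower bounds are those of Rabin [11] and of Montaña, Pardo and Recio [9] on the number of sign tests in a finite computation. Those bounds concern computations that terminate, and an iteration can avoid tests altogether, as (10) does.

Several tools above are borrowed. The representation of a number of real solutions as a sum of signs is known from Parusiński and Szafraniec [10]. The sign vectors in (4) form a fan in the sense of real algebraic geometry, and the counting in Lemma 4 and in (c) follows Bröcker's fan criteria (see [1]). The density argument in Step 4 is of the Dulac–Rantzer type, and the comparison along rays is a standard device for monotone systems. To our knowledge, the trade-off among storage, tests and multiplicity, its sharpness, and the resulting separation of local from global minimization are new.

The generally convergent methods are obtained by elimination, and no practical efficiency is claimed for them. The lower bounds concern stationary methods with sinks as defined in §2. They do not address randomized methods, sublinear convergence, auxiliary variables that fail to settle at isolated limits, or storage that grows during the computation. Sufficiency for $d=1$ and the exact threshold in (b) are not determined here.

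## References

[1] Andradas, C., L. Bröcker and J. M. Ruiz, *Constructible Sets in Real Geometry*, Springer, Berlin, 1996.

[2] Arrow, K. J., L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[3] Basu, S., R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[4] Bochnak, J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] Hirsch, M. W. and H. Smith, "Monotone Dynamical Systems," in *Handbook of Differential Equations: Ordinary Differential Equations*, Vol. II, Elsevier, 2005. (Background for the comparison argument in Lemma 5.)

[6] Jury, E. I., *Theory and Application of the z-Transform Method*, Wiley, New York, 1964.

[7] McMullen, C., "Families of Rational Maps and Iterative Root-Finding Algorithms," *Ann. of Math.*, 125 (1987), 467–493.

[8] Mine, H., K. Ohno and T. Noda, "An Iteration Method for Nonlinear Programming Problems," *J. Operations Research Soc. Japan*, 19 (1976), No. 2.

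[9] Montaña, J. L., L. M. Pardo and T. Recio, "A Note on Rabin's Width of a Complete Proof," *Computational Complexity*, 4 (1994), 12–36.

[10] Parusiński, A. and Z. Szafraniec, "Algebraically Constructible Functions and Signs of Polynomials," *Manuscripta Math.*, 93 (1997), 443–456.

[11] Rabin, M. O., "Proving Simultaneous Positivity of Linear Forms," *J. Comput. System Sci.*, 6 (1972), 639–650.

[12] Shub, M. and S. Smale, "On the Existence of Generally Convergent Algorithms," *J. Complexity*, 2 (1986), 2–11.

[13] Smale, S., "On the Efficiency of Algorithms of Analysis," *Bull. Amer. Math. Soc.*, 13 (1985), 87–121.

[14] Sontag, E. D., "A Remark about Polynomials with Specified Local Minima and No Other Critical Points," arXiv:1302.0759 (2013).

[15] Spingarn, J. E. and R. T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," *Math. Oper. Res.*, 4 (1979), 425–430.
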